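# The Price of Exact Orthogonality for Well-Conditioned Sparse Subspaces in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse subspace trackers assume a well-conditioned basis with sparse columns, and they lose this sparsity when they orthonormalize. We ask how much of the loss is unavoidable if the subspace may move by $\epsilon\le1/2$, measured by the sine of the largest principal angle. Let the basis be $n\times r$, with $k$-sparse columns and condition number at most $\kappa$, and put $\Lambda=\kappa\sqrt k\log(1/\epsilon)$. If $n\ge e^{C\Lambda}r$, we construct an exactly orthonormal replacement with at most $e^{C\Lambda}\log_2(2r)$ nonzeros per column. For every $\kappa>1$ and small enough $\epsilon$, the logarithm is necessary even when $k=2$. If the rows are also $k$-sparse, the logarithm disappears. The worst-case sparsity for such $n$ is then $e^{\Theta(\Lambda)}$, provided that $\kappa$ is bounded away from one, $k$ is large and $\epsilon$ is small.

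**Index Terms**—Sparse subspaces, orthogonality, fill-in, principal angles, expanders, high dimensions.

## I. INTRODUCTION

A subspace tracker is often expected to return a basis that is both sparse and orthonormal. The OPIT algorithm of Le, Abed-Meraim, Trung and Hafiane [1] thresholds each column and then either applies a QR factorization or rescales. Its authors observe that the first option sacrifices sparsity and the second sacrifices orthogonality [1, Sec. IV-C].

The same tension appears in their model. Assumption (A1) of [1] asks for a sparse *well-conditioned* basis. It is presented as column sparsity in the sense of Vu and Lei [2], which asks for a sparse *orthonormal* basis. Since the accuracy goal in [1] is only a small largest principal angle, one may hope that the two notions agree up to a small angle. We ask whether they do, and at what cost in sparsity.

*Contributions:* Fix $k\ge2$, $\kappa>1$ and a small enough $\epsilon$, and let $n/r$ be large enough. We show that the worst-case cost is $\Theta(\log r)$ nonzeros per column (Theorems 1 and 2). The upper bound makes no assumption on the rows. Some room in the ambient space is necessary: sparsity $K$ can require $n-r\ge r/(2K^2)$.

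If the rows are also $k$-sparse, the cost does not grow with $r$. For large $k$, small $\epsilon$ and $\kappa$ bounded away from one, we determine its logarithm up to a constant factor, jointly in all three parameters (Theorems 1 and 3).

Both lower bounds apply to every orthonormal basis of every nearby subspace. They therefore constrain any tracker, however many samples it uses. Both are caused by exactness: for fixed $\kappa$ and $\epsilon$, approximate orthonormality costs only a polynomial in $k$ (Corollary 1).

*Paper Organization:* Section II reviews earlier work and Section III states the problem. The construction is given in Section IV and analyzed in Section V. Section VI proves the lower bounds, and Section VII concludes. Table I lists the notation.

**TABLE I: Notation**

| Symbol | Meaning |
|---|---|
| $\Vert Z\Vert$ | spectral norm |
| $\mathrm{sp}(Z)$ | largest number of nonzeros in a row or column |
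| $\mathrm{ab}(Z)$ | largest $\ell_1$-norm of a row or column |
| $\sin\theta(A,B)$ | spectral distance between the orthogonal projections onto the two spans |
| $[Y;F]$ | $Y$ stacked above $F$ |
| $C$ | absolute constant, which may change between occurrences |

Both $\mathrm{sp}$ and $\mathrm{ab}$ are subadditive and submultiplicative, and $\|Z\|\le\mathrm{ab}(Z)$.

## II. RELATED WORKS

Fill-in in orthogonal factorization is a classical subject [3]. Cheon and Shader [4] showed that an orthogonal matrix of order $r$ with a full row or column needs on the order of $r\log r$ nonzeros, as in the Haar matrix. These results allow no perturbation. The first part of Theorem 2 is a robust, subspace version of their phenomenon.

Polynomial approximation shows that functions of well-conditioned sparse matrices have decaying entries [5], [6]. This gives approximately orthonormal sparse bases when the rows are sparse too. For translation-invariant lattice systems, the existence of compactly supported bases is studied in the theory of Wannier functions [7].

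The closest constructions come from quantum computing. Osborne [8] approximates exponentials of sparse Hermitian matrices by exactly unitary sparse matrices. Singular value transformation [9] places a polynomial of a matrix inside an exactly unitary matrix. When both rows and columns are $k$-sparse, reading that construction as a sparse matrix leads to the bound $k^{O(\Lambda)}$. Lemma 3 starts from the same idea and improves this to the optimal $e^{O(\Lambda)}$. To do so it uses a truncated telescoping sum of expanders, a device borrowed from pseudorandomness [10].

Dense rows require a change of basis, and ours is a finite form of the shift known as the Eilenberg swindle. Theorem 3 uses locally positive kernels on graphs of large girth, in the spirit of integrality gap constructions [11]. We know of no earlier logarithmic upper bound for general column-sparse bases, and no earlier lower bound matching $e^{O(\Lambda)}$.

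## III. PROBLEM FORMULATION

Let $\mathcal U_{n,r}(k,\kappa)$ be the set of real $n\times r$ matrices of rank $r$ with at most $k$ nonzeros per column and condition number at most $\kappa$. For $0<\epsilon\le1/2$, define
$$
s_\epsilon(A)=\min\Big\{\max_j\|B(:,j)\|_0:\ B\in\mathbb R^{n\times r},\ B^\top B=I,\ \sin\theta(A,B)\le\epsilon\Big\}.
$$

> **Sparse Orthonormalization Problem:** How large can $s_\epsilon(A)$ be for $A\in\mathcal U_{n,r}(k,\kappa)$?

Throughout, $\Lambda=\kappa\sqrt k\log(1/\epsilon)$. The matrix $B$ may use coordinates on which $A$ vanishes. There are at least $n-kr$ such *spare* coordinates.

## IV. PROPOSED METHOD

Scale $A$ so that $\|A\|=1$ and set its zero rows aside. Let $d_i\ge1$ be the number of nonzeros in row $i$.

### A. Splitting Rows and Columns

Let $|A|$ be the entrywise absolute value of $A$. By Cauchy–Schwarz on each column,
$$
\||A|^\top x\|^2\le k\sum_i x_i^2\sum_jA_{ij}^2\le k\|x\|^2 .
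$$
Hence $\mathcal A=\left(\begin{smallmatrix}0&|A|\\|A|^\top&0\end{smallmatrix}\right)$ has norm at most $\sqrt k$. Put $v_i=\sqrt{d_i/k}$ for rows and $v_j=1$ for columns, and define
$$
w=\sum_{t\ge0}\big(\mathcal A/(2\sqrt k)\big)^tv .
$$
Then $w\ge v$ and $\mathcal Aw\le2\sqrt k\,w$ entrywise, and $\|w\|^2\le4\|v\|^2\le8r$.

Give each row or column $u$ a cell of $m_u=\lceil w_u^2\rceil$ copies. We have $\sqrt{m_i}\le w_i+1$ for rows and $m_j\le2w_j^2$ for columns. Every column of $A$ has $\ell_1$-norm at most $\sqrt k$. Therefore
$$
\sum_j|A_{ij}|\sqrt{m_j}\le3\sqrt{km_i},\qquad \sum_i|A_{ij}|\sqrt{m_i}\le3\sqrt{km_j},\tag{1}
$$
$$
d_i\le km_i,\qquad \sum_{\text{rows}}m_i\le9kr,\qquad\sum_{\text{columns}}m_j\le16r,\qquad m_u\le 8r.\tag{2}
$$
Let $\Psi$ (for rows) and $\Phi$ (for columns) be the isometries that send $e_u$ to the normalized indicator of its cell.

### B. Changing the Basis

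A column with many copies is spread out by $\Phi$, and we must undo this. Call column $j$ *heavy* if $m_j\ge128$. For such $j$, choose the integer $p_j\ge1$ with $m_j/128<2^{p_j}\le m_j/64$. Assign to $j$ sets of non-heavy columns of sizes $2,4,\dots,2^{p_j}$, with all sets disjoint. This is possible: by (2), at most $r/2$ columns are needed and at most $r/8$ are heavy.

Let $c_{j,1},\dots,c_{j,p_j}$ be the normalized indicators of these sets, and let $c_{j,0}=e_j$. Define an orthogonal $r\times r$ matrix $O$ by the cycles
$$
c_{j,0}\mapsto c_{j,1}\mapsto\cdots\mapsto c_{j,p_j}\mapsto c_{j,0},\tag{3}
$$
and let it be the identity on the orthogonal complement. The matrix $AO$ has the same span and singular values as $A$. In $\Phi O$, the spread from one coordinate to $m_j$ coordinates has been replaced by many spreads of bounded ratio, which act on disjoint sets of columns.

### C. Orthonormalizing and Merging

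Recursive halving of a set of size $m$ gives an orthogonal Haar matrix. Its first row is $m^{-1/2}\mathbf 1^\top$, and each column has at most $\lceil\log_2m\rceil+1$ nonzeros. Let $\mathcal H$ apply this matrix on every row cell. Then $\mathcal H\Psi$ sends coordinate vectors to coordinate vectors, so it undoes the splitting of rows.

**Algorithm 1: Sparse orthonormalization**

1. Approximate $\Psi AO$ by a matrix $M$ with sparse rows and columns (Lemma 2).
2. Replace $M$ by an exactly orthonormal sparse matrix $[Y;F]$, where $F$ has small norm (Lemma 3).
3. Return $[\mathcal HY;F]$. The first coordinate of cell $i$ becomes row $i$, and all other nonzero rows go to spare coordinates.

## V. SPARSITY ANALYSIS

We use the following known facts.

**(F1)** There is an absolute $D_0$ such that, for every $m$, some symmetric doubly stochastic $m\times m$ matrix $G$ satisfies $\mathrm{sp}(G)\le D_0$ and $\|G^t-\mathbf 1\mathbf 1^\top/m\|\le4^{-t}$ for all $t\ge0$. For large $m$, use a regular expander [12]. For bounded $m$, use the averaging matrix itself.

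**(F2)** For $\tau,\eta\in(0,1/2]$, there is an odd real polynomial $f$ of degree at most $C\tau^{-1}\log(1/\eta)$ with $|f|\le1$ on $[-1,1]$ and $f\ge1-\eta$ on $[\tau,1]$ [9].

**(F3)** A polynomial of degree $2L$ that is nonnegative on $[-1,1]$ equals $g^2+(1-x^2)h^2$ for real polynomials with $\deg g\le L$ and $\deg h\le L-1$ [13, Thm. 1.21.1].

**Lemma 1.** *Partition the rows and the columns of $Z$ into cells, and suppose that $Z$ is constant on each resulting block. Suppose that each cell $\mathcal C$ belongs to at most $k|\mathcal C|$ nonzero blocks, and that $\mathrm{ab}(Z)\le\alpha$ with $\alpha\ge1$. For every integer $t\ge0$, there is a matrix $Z_t$ with*
$$
\mathrm{ab}(Z_t)\le2\alpha,\qquad \mathrm{sp}(Z_t)\le(\alpha+k+1)D_0^{2t},\qquad\|Z-Z_t\|\le4\alpha\,4^{-t}.
$$

*Proof.* If the entries of a nonzero block sum to $z$, cut $z$ into $\lceil|z|\rceil$ equal parts. The parts belonging to a cell $\mathcal C$ number at most $(\alpha+k)|\mathcal C|$ and have total modulus at most $\alpha|\mathcal C|$. Deal them cyclically to the indices of $\mathcal C$, in order of decreasing modulus. Each index receives at most $\alpha+k+1$ parts, of total modulus at most $\alpha+1$.

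Every part now has a row index and a column index. The parts therefore form a matrix $S$ with the same block sums as $Z$. Thus $Z=\Pi S\Pi'$, where $\Pi$ and $\Pi'$ average over cells. Replace the average on each cell by $G^t$ from (F1). The error is at most $2\cdot4^{-t}\|S\|$, and the other two bounds follow from submultiplicativity. ∎

**Lemma 2.** *For $0<\delta\le1/2$, there is a matrix $M$ with*
$$
\|M-\Psi AO\|\le\delta,\qquad\mathrm{ab}(M)\le C\sqrt k,\qquad\mathrm{sp}(M)\le(k/\delta)^C .
$$

*Proof.* With $j$ ranging over heavy columns, put
$$
O_1=\sum_{j}\sum_{\ell=0}^{p_j}c_{j,\ell}c_{j,\ell}^\top,\qquad O_2=\sum_j\sum_{\ell=0}^{p_j-1}c_{j,\ell+1}c_{j,\ell}^\top,\qquad O_3=\sum_j\Phi e_jc_{j,p_j}^\top .
$$
Let $\Phi_0$ be $\Phi$ with its heavy columns set to zero, so that $\mathrm{sp}(\Phi_0)\le128$ and $\mathrm{ab}(\Phi_0)\le12$. The rows of $I-O_1+O_2$ with heavy indices vanish. Hence (3) gives
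$$
\Psi AO=(\Psi A\Phi^\top)\big(\Phi_0(I-O_1+O_2)+O_3\big).\tag{4}
$$
By (1) and (2), Lemma 1 applies to $\Psi A\Phi^\top$ with $\alpha=3\sqrt k$. Each of $O_1,O_2,O_3$ consists of $a\times b$ blocks on disjoint rows and columns, with entries $(ab)^{-1/2}$ and $1\le a/b\le128$. Lemma 1 applies to these with $\alpha=12$.

Substitute the four approximations into (4). The result has $\mathrm{ab}\le C\sqrt k$, $\mathrm{sp}\le Ck^2D_0^{4t}$ and error at most $C\sqrt k\,4^{-t}$. Take $t=\lceil C\log(k/\delta)\rceil$. ∎

**Lemma 3.** *Let $M\in\mathbb R^{N\times r}$ have rank $r$, smallest singular value at least $\sigma>0$, $\mathrm{sp}(M)\le D$ and $\mathrm{ab}(M)\le\alpha$. Put $Q=M(M^\top M)^{-1/2}$. For $0<\epsilon\le1/2$, there is a matrix $B=[Y;F]$ with $Y\in\mathbb R^{N\times r}$ and*
$$
B^\top B=I,\qquad\|B-[Q;0]\|\le\epsilon,\qquad\mathrm{sp}(B)\le D^C\epsilon^{-C\alpha/\sigma}.
$$

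*Proof.* Put $H=\frac1{2\alpha}\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$, $\eta=\epsilon^2/16$ and $\tau=\sigma/(2\alpha)$. Take $f$ from (F2). Choose an integer $L\le C(\alpha/\sigma)\log(1/\epsilon)$ that is at least $\deg f$ and at least $\log(1/\eta)$. By (F3),
$$
f^2+g^2+h^2-(xh)^2=1.\tag{5}
$$
The polynomials $f,g,h$ are bounded by 2 on $[-1/2,1/2]$. Expanding them in Chebyshev polynomials on that interval shows that their monomial coefficients have $\ell_1$-norm at most $C^L$.

*1) Sparse substitutes for the powers of $H$.* Let $m=2D$ and cut each nonzero $H_{ij}$ into $\lceil m|H_{ij}|\rceil$ equal parts. Each part has modulus at most $1/m$, and each row or column has at most $m/2+D=m$ parts. By König's edge-coloring theorem, $H=m^{-1}\sum_{a=1}^mS_a$ with $\mathrm{sp}(S_a)\le1$ and $\|S_a\|\le1$. Thus
$$
H=J^\top SJ,\qquad S=\mathrm{diag}(S_1,\dots,S_m),\qquad J=m^{-1/2}\mathbf 1_m\otimes I .
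$$
Let $\Gamma=G\otimes I$ with $G$ from (F1). Put $\Delta_0=I$, $\Delta_t=\Gamma^t-\Gamma^{t-1}$ for $t\ge1$, and $R_t=JJ^\top-\Gamma^t$. Then
$$
\|\Delta_t\|\le5\cdot4^{-t},\qquad\|R_t\|\le4^{-t},\qquad\mathrm{sp}(\Delta_t)\le2D_0^t,\qquad\mathrm{sp}(R_t)\le m.
$$
Fix an integer $T$, to be chosen below. For a tuple $\mathbf t=(t_1,\dots,t_{\ell-1})$ of nonnegative integers with sum $|\mathbf t|$, let
$$
X_{\mathbf t}=S\Delta_{t_{\ell-1}}S\cdots\Delta_{t_1}SJ .
$$
Define $Y_0=I$ and $Y_\ell=\sum_{|\mathbf t|\le T}J^\top X_{\mathbf t}$ for $\ell\ge1$, so that $Y_1=H$. Let $E_\ell=HY_\ell-Y_{\ell+1}$. Then $E_0=0$, and summing over the last index in $Y_{\ell+1}$ gives
$$
E_\ell=\sum_{|\mathbf t|\le T}J^\top SR_{T-|\mathbf t|}X_{\mathbf t}\qquad(\ell\ge1).\tag{6}
$$

*2) Expansion of the error.* An *atom* is one of the matrices $I$, $S$, $J$, $4^t\Delta_t/5$ or $4^tR_t$, up to sign and transposition. Every atom $Z$ is a contraction. Moreover, $Z^\top Z$ is block diagonal after a permutation, with blocks of size at most $m$. A *word* is a product of atoms that has the size of $H$. The *weight* of a nonnegative combination of words is the sum of its coefficients, and it bounds the norm of the combination.

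For $\ell\le2L$, the expansion of $Y_\ell$ has weight at most $7^{2L}$. The sum (6) has at most $2^{T+2L}$ terms, each with coefficient at most $5^{2L}4^{-T}$. Its weight is therefore at most $10^{2L}2^{-T}$. Since $H$ is symmetric,
$$
Y_{a+1}^\top Y_b-Y_a^\top Y_{b+1}=Y_a^\top E_b-E_a^\top Y_b .
$$
By telescoping, $Y_a^\top Y_b-Y_{a+b}$ has an expansion of weight at most $C^L2^{-T}$ whenever $a+b\le2L$.

For $p=\sum p_\ell x^\ell$, write $\langle p\rangle=\sum p_\ell Y_\ell$. We have $H\langle h\rangle=\langle xh\rangle+\sum h_\ell E_\ell$. Together with (5), this shows that the symmetric matrix
$$
E=\langle f\rangle^\top\langle f\rangle+\langle g\rangle^\top\langle g\rangle+\langle h\rangle^\top(I-H^2)\langle h\rangle-I\tag{7}
$$
has an expansion $\sum_Zc_ZZ$ of weight at most $C_1^L2^{-T}$. Here $C_1$ is absolute and does not depend on $T$. Also $H^\ell-Y_\ell=\sum_{i<\ell}H^{\ell-1-i}E_i$, so after enlarging $C_1$ we have $\|\langle f\rangle-f(H)\|\le C_1^L2^{-T}$.

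Choose $T\le CL$ such that $C_1^L2^{-T}\le\delta:=\eta/2$. The expansion of $E$ then has at most $e^{CL}$ words. Each word has at most $CL$ atoms, of which at most six are of type $J$ or $R$, and its $\Delta$-indices sum to at most $2T$. Every partial product of such a word has $\mathrm{sp}\le(De^L)^C$.

*3) Exact completion.* For a word $Z=Z_q\cdots Z_1$, let $F_Z$ be the stack of the matrices
$$
(I-Z_i^\top Z_i)^{1/2}Z_{i-1}\cdots Z_1,\qquad 1\le i\le q.
$$
Then $F_Z^\top F_Z=I-Z^\top Z$. Each square root has $\mathrm{sp}\le m$. Hence $\mathrm{sp}(F_Z)\le(De^L)^C$ for the words above, and also for the word $H$. By the symmetry of $E$,
$$
\delta I-E=\Big(\delta-\sum_Zc_Z\Big)I+\sum_Z\frac{c_Z}2\Big((I-Z)^\top(I-Z)+F_Z^\top F_Z\Big).
$$
Stacking the factors on the right gives $\delta I-E=F_*^\top F_*$ with $\mathrm{sp}(F_*)\le(De^L)^C$. By (7), the matrix
$$
W=(1+\delta)^{-1/2}\,[\langle f\rangle;\ \langle g\rangle;\ F_H\langle h\rangle;\ F_*]
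$$
has exactly orthonormal columns. It satisfies $\mathrm{sp}(W)\le(De^L)^C$, and its top block is within $3\delta/2\le\eta$ of $f(H)$.

Let $B=[Y;F]$ consist of the last $r$ columns of $W$, with $Y$ formed by the first $N$ rows. If $M=U\Sigma V^\top$ is a thin singular value decomposition, the upper right block of $f(H)$ is $Uf(\Sigma/2\alpha)V^\top$. This is within $\eta$ of $Q=UV^\top$. Hence $\|Y-Q\|\le2\eta$ and $\|F\|^2=\|I-Y^\top Y\|\le4\eta$. Finally, $2\eta+2\sqrt\eta\le\epsilon$. ∎

These lemmas give the main upper bound.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $A\in\mathcal U_{n,r}(k,\kappa)$, $0<\epsilon\le1/2$ and $n\ge e^{C\Lambda}r$. Then*
$$
s_\epsilon(A)\le e^{C\Lambda}\log_2(2r).
$$
*If every row of $A$ also has at most $k$ nonzeros, then $s_\epsilon(A)\le e^{C\Lambda}$.*

*Proof.* Apply Lemma 2 with $\delta=\epsilon/(4\kappa)$. The singular values of $\Psi AO$ lie in $[1/\kappa,1]$. Thus the smallest singular value of $M$ is at least $1/(2\kappa)$, and $\sin\theta(M,\Psi A)\le\kappa\delta=\epsilon/4$.

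Apply Lemma 3 with accuracy $\epsilon/2$. Since $\alpha/\sigma\le C\kappa\sqrt k$ and $\log D\le C\Lambda$, we obtain an orthonormal $[Y;F]$ with $\mathrm{sp}\le e^{C\Lambda}$. Its span is within $\epsilon$ of the span of $[\Psi A;0]$.

Multiplication of the top block by $\mathcal H$ preserves orthonormality and angles, and it turns $\Psi A$ into $A$ padded with zero rows. By (2), it multiplies the column sparsity by at most $\lceil\log_2(8r)\rceil+1$. The output needs at most $9kr+e^{C\Lambda}r$ rows, so it fits in $\mathbb R^n$ after enlarging $C$.

If the rows of $A$ are $k$-sparse, then $\mathrm{sp}(A)\le k$ and $\mathrm{ab}(A)\le\sqrt k$. In that case apply Lemma 3 directly to $A$. ∎

**Corollary 1.** *Let $A\in\mathcal U_{n,r}(k,\kappa)$ and $0<\epsilon\le1/2$, with no condition on $n$. Some orthonormal basis of $\mathrm{span}(A)$ is within $\epsilon$, in spectral norm, of a matrix with at most $(k\kappa/\epsilon)^{C\kappa\log(1/\epsilon)}$ nonzeros per column.*

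*Proof.* Let $\eta=\epsilon/3$. Take $M=U\Sigma V^\top$ from Lemma 2 with $\delta=\eta/\kappa$, and take $f$ from (F2) with $\tau=1/(4\kappa)$. The matrix $\tilde M=Uf(\Sigma/2)V^\top$ is a combination of the matrices $M(M^\top M)^i$ with $2i+1\le\deg f$, so it has the stated sparsity. It is within $\eta$ of $UV^\top$. Since $\sin\theta(M,\Psi A)\le\eta$, some orthonormal basis $Q$ of $\mathrm{span}(A)$ satisfies $\|UV^\top-\Psi Q\|\le\sqrt2\eta$. The required matrix is $\Psi^\top\tilde M$. ∎

**Remark 1.** A change of basis such as (3) is needed. Let $A=I+\frac12e_1c^\top$, where $c$ is the flat unit vector on coordinates $2,\dots,r$. The nearest orthonormal matrix to $A$ rotates the plane of $e_1$ and $c$ by a fixed angle. Its first column stays a fixed distance from all vectors with $o(r)$ nonzeros.

## VI. LOWER BOUNDS

### A. The Logarithm and the Spare Coordinates

**Theorem 2.** *Let $n>r\ge2$, $0<\gamma\le1$ and $0<\epsilon\le\gamma/4$. There is a matrix $A\in\mathcal U_{n,r}(2,\sqrt{1+\gamma^2})$ for which $K=s_\epsilon(A)$ satisfies*
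$$
K\ge\log_2r-\log_2\log_2r\qquad\text{and}\qquad K^2(n-r)\ge r/2 .
$$

*Proof.* Index the coordinates by $0,\dots,n-1$, and let $A$ have columns $e_j+\gamma r^{-1/2}e_0$ for $1\le j\le r$. The projection $P$ onto its span has
$$
P_{j0}=\frac{\gamma}{(1+\gamma^2)\sqrt r}\ge\frac{\gamma}{2\sqrt r}\qquad(1\le j\le r).
$$
Let $B$ attain $K$, and put $P'=BB^\top$. Since $\|(P-P')e_0\|\le\gamma/4$, the set $\mathcal S=\{1\le j\le r:P'_{j0}\ne0\}$ has at least $3r/4$ elements.

Consider the columns of $B$ that are nonzero in row 0, with signs chosen so that this entry is positive. We argue as in the proof of Kraft's inequality. Draw a uniform sign vector $\xi$ with $\xi_0=1$. Each such column agrees in sign with $\xi$ on its whole support with probability at least $2^{1-K}$. These events are disjoint, because two agreeing columns would have a positive inner product. So there are at most $2^{K-1}$ such columns. Their supports cover $\mathcal S$, which gives $K2^{K-1}\ge3r/4$ and hence the first bound.

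The matrix $I-P'$ is positive semidefinite of rank $n-r$. Its diagonal is positive on $\mathcal S$, since the corresponding rows are nonzero. The graph of its off-diagonal nonzeros has at most $rK(K-1)/2$ edges. By Turán's theorem, $\mathcal S$ contains an independent set of size at least $(3r/4)^2/(rK^2)$. On this set $I-P'$ is diagonal and nonsingular, which proves the second bound. ∎

### B. The Exponent

**Theorem 3.** *Fix $\kappa_0>1$. There are $c,\epsilon_0,k_0>0$, depending only on $\kappa_0$, with the following property. Let $k\ge k_0$, $\kappa\ge\kappa_0$ and $0<\epsilon\le\epsilon_0$. For infinitely many $r$ and all $n\ge2r$, some $A\in\mathcal U_{n,r}(k,\kappa)$ with $k$-sparse rows satisfies $s_\epsilon(A)\ge e^{c\Lambda}$.*

The idea is that a sparse exact projection must also behave like a projection at eigenvalues of the infinite tree that the finite graph does not have.

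*Proof.* Put $d=k-1\ge64$ and $\gamma=\sqrt{\kappa^2-1}$. Take a sequence of bipartite $d$-regular graphs with girth tending to infinity, for example bipartite double covers of the graphs in [14]. By [15], each has a signed adjacency matrix $H$, of size $r$, with $\|H\|\le2\sqrt{d-1}$. Set
$$
A=\Big[I;\ \frac{\gamma}{2\sqrt d}H;\ 0\Big].
$$
Then $A\in\mathcal U_{n,r}(k,\kappa)$, and its rows are $k$-sparse. The top left $r\times r$ block of its projection is $\rho(H)$, where $\rho(x)=(1+\gamma^2x^2/(4d))^{-1}$.

Suppose that $s_\epsilon(A)\le K$ for infinitely many of these graphs, with any choices of $n$. It suffices to show that $K\ge e^{c\Lambda}$. Let $B$ be the corresponding bases, and let $M$ be the top left $r\times r$ block of $BB^\top$. Then
$$
\|M-\rho(H)\|\le\epsilon,\qquad\sum_{u,v}|M_{uv}|\le\sum_j\|B(:,j)\|_1^2\le Kr.\tag{8}
$$

*1) A limiting function.* Define polynomials by $\phi_0=1$, $\phi_1=z/d$ and
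$$
(d-1)\phi_{\ell+1}=z\phi_\ell-\phi_{\ell-1}.
$$
Induction gives $|\phi_\ell(z)|\le2^{-\ell}$ for complex $|z|\le d/4$. For real $|x|\le d$, the kernel $\phi_{\mathrm{dist}(u,v)}(x)$ is positive semidefinite on the $d$-regular tree [16, Thm. 3].

Let $h_0=1$ and $h_\ell=d(d-1)^{\ell-1}\phi_\ell$. These are the non-backtracking walk polynomials. If the girth exceeds $2\ell$, the entry $h_\ell(H)_{uv}$ is the sign of the geodesic when $\mathrm{dist}(u,v)=\ell$, and is zero otherwise. The empirical spectral measures of $H$ converge weakly to the Kesten–McKay law $\nu$ [17], because short closed walks traverse each edge an even number of times. This law has support $[-2\sqrt{d-1},2\sqrt{d-1}]$, and $\int h_\ell\phi_{\ell'}\,d\nu=\delta_{\ell\ell'}$.

By (8), we may pass to a subsequence on which $r^{-1}\mathrm{tr}(h_\ell(H)M)\to\mu_\ell$ for every $\ell$, with $\sum_\ell|\mu_\ell|\le K$. Define
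$$
\psi(z)=\sum_{\ell\ge0}\mu_\ell\phi_\ell(z).
$$
This function is continuous and bounded by $K$ on $|z|\le d/4$, and it is analytic in the interior.

*2) The function $\psi$ approximates $\rho$.* For every polynomial $q$, expansion in the $h_\ell$ gives $r^{-1}\mathrm{tr}(q(H)M)\to\int q\psi\,d\nu$. By (8),
$$
\big|\mathrm{tr}\big(q(H)(M-\rho(H))\big)\big|\le\epsilon\sum_i|q(\lambda_i(H))|.
$$
Hence $|\int q(\psi-\rho)\,d\nu|\le\epsilon\int|q|\,d\nu$. By the density of polynomials and the continuity of $\psi-\rho$,
$$
|\psi(x)-\rho(x)|\le\epsilon\qquad\text{for real }|x|\le2\sqrt{d-1}.\tag{9}
$$

*3) The function $\psi$ is bounded on a much longer interval.* We claim that
$$
0\le\psi(x)\le1\qquad\text{for real }|x|\le d/4.\tag{10}
$$
Let $F$ consist of the first $r$ columns of either $BB^\top$ or $I-BB^\top$. Both matrices are exact projections, so $F^\top F$ equals $M$ or $I-M$ respectively. In either case $F$ has at most $(K^2+1)r$ nonzeros, and its rows have norm at most one.

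Fix $x$ and integers $p,N\ge2$. Put $X=\sum_{\ell\le p}\phi_\ell(x)h_\ell(H)$, and suppose that the girth exceeds $pN^2$. Then $\|X\|\le2d^p$.

Let $f$ be a row of $F$ with at most $N$ nonzeros. Join the points of its support by all geodesics of length at most $p$. This uses at most $pN^2$ edges and so produces a forest. On a forest, the edge signs can be written as $\xi_u\xi_v$ for vertex signs $\xi$. Each component embeds in the $d$-regular tree. Therefore the matrix with entries $\xi_u\xi_v\phi_{\ell}(x)$, where $\ell$ is the forest distance and $\phi_\infty=0$, is positive semidefinite. On the support of $f$, it differs from $X$ only where $\ell>p$, and there by at most $2^{-p}$. Consequently
$$
fXf^\top\ge-2^{-p}\|f\|_1^2\ge-2^{-p}\|f\|_0 .
$$
At most $(K^2+1)r/N$ rows have more than $N$ nonzeros, and each of them contributes at least $-2d^p$. Summing over all rows gives
$$
r^{-1}\mathrm{tr}(XF^\top F)\ge-(K^2+1)\big(2^{-p}+2d^p/N\big).
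$$
Let the girth, then $N$, and then $p$ tend to infinity. Since $\mathrm{tr}X=r$, the two choices of $F$ give $\psi(x)\ge0$ and $1-\psi(x)\ge0$. This proves (10).

*4) Comparison at a pole of $\rho$.* Put $\chi(y)=\psi(2\sqrt d\,y/\gamma)$ and $R=\gamma\sqrt d/8$. Choose $k_0$ so that $R\ge4$. We use the two-constants theorem [18]: the logarithm of the modulus of a bounded analytic function is at most the harmonic-measure average of the logarithms of its boundary bounds.

In the upper half-disc of radius $R$, we have $|\chi|\le K$ on the arc and, by (10), $|\chi|\le1$ on the diameter. The harmonic measure of the arc at $y$ is $\frac2\pi\arg\frac{R+y}{R-y}$, which is at most $4/R$ for $|y|\le2$. Hence the function
$$
g(y)=(1+y^2)\chi(y)-1
$$
satisfies $|g|\le6K^{4/R}$ on the upper half-disc of radius 2.

Let $a=\frac12\min\{1,\sqrt{\kappa_0^2-1}\}$. By (9), $|g|\le2\epsilon$ on $[-a,a]$. Let $\omega>0$ be the harmonic measure of this segment at the point $i$ in the half-disc of radius 2. It depends only on $\kappa_0$. Since $g(i)=-1$,
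$$
0\le\omega\log(2\epsilon)+\log6+\frac4R\log K .
$$
For small enough $\epsilon_0$, this gives $\log K\ge(\omega R/8)\log(1/\epsilon)$. Finally $\gamma\ge\kappa\sqrt{1-\kappa_0^{-2}}$ and $d\ge k/2$, so $\log K\ge c\Lambda$. ∎

## VII. CONCLUSIONS

Given enough spare coordinates, every subspace with a well-conditioned column-sparse basis is close to one with an exactly orthonormal column-sparse basis. For fixed $k\ge2$, $\kappa>1$ and small $\epsilon$, the worst-case sparsity is of order $\log r$. With $k$-sparse rows it is $\exp(\Theta(\kappa\sqrt k\log(1/\epsilon)))$ in the range of Theorem 3. The conflict observed in [1] therefore cannot be removed in the worst case by replacing QR with another orthonormalization.

The two factors in Theorem 1 are shown to be necessary separately, and we have not shown that their product is. The exact number of spare coordinates required also remains open, as does an online version of the construction.
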